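\documentclass{siamart190516}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algpseudocode}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Making the Nystr\"om method attain the maximum volume for totally positive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nystr\"om approximation is reliable when its pivot block has large volume. Finding the largest volume is NP-hard, and pivoting schemes that read few entries are in general only heuristics. We show that total positivity removes both difficulties. A $k\times k$ submatrix of maximum volume in a rational totally nonnegative matrix can be found \emph{exactly} in polynomial time, with $k$ part of the input. The same holds for principal submatrices and column subsets. For a totally positive $m\times n$ matrix given only through its entries, a deterministic alternating direction scheme computes a strong rank-revealing LU factorization in $O(k^{2}\log(2k)(m+n))$ operations. If the numerical rank is $r$, then $O(r^{2}\log(2r)(m+n))$ operations reduce the maximum-volume problem, up to a factor $1-\varepsilon$, to one of size polynomial in $r/\varepsilon$. A randomized variant comes within $1+\varepsilon$ of the Frobenius error of the truncated SVD in nearly linear time. No incoherence or smoothness is assumed. We also show that the problem stays NP-hard if positivity is assumed only up to an order slightly below $k$.
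\end{abstract}

\begin{keywords}
Nystr\"om method, maximum volume, totally positive matrix, strong rank-revealing factorization, alternating direction pivoting, submodular minimization
\end{keywords}

\begin{AMS}
15A23, 15B48, 65F55, 90C27
\end{AMS}

\section{Introduction}

Let $A$ be an $m\times n$ matrix, and let $\I$ and $\J$ be sets of $k$ row and $k$ column indices with $A_{\I,\J}$ nonsingular. The Nystr\"om (or cross) approximation is
\begin{equation}
\tilde A=A_{:,\J}A_{\I,\J}^{-1}A_{\I,:}. \label{eq:cross}
\end{equation}
It uses at most $k(m+n)$ entries, and its accuracy is decided by the pivot block $A_{\I,\J}$. The classical measure of quality is the \emph{volume} $|\det A_{\I,\J}|$. If the volume is maximal, then $\Vert A-\tilde A\Vert_{\max}\le(k+1)\sigma_{k+1}(A)$ \cite{gor01}.

There are two obstacles to using this criterion. First, maximizing the volume is NP-hard \cite{civ09}, even for positive semidefinite matrices \cite{ckm20,ko95}, and so is approximating the maximum within $c^{k}$ for some $c>1$ \cite{dis15}. In the semidefinite case a factor of about $e^{k}$ is achievable \cite{nik15}. The exactly solvable cases known to us rest on sparsity, for instance on a matrix or its inverse being tridiagonal \cite{alt23}. Second, even a moderately good pivot block cannot in general be found without reading a constant fraction of $A$. A matrix with one nonzero entry shows this.

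Fast schemes therefore work heuristically. Examples are the adaptive cross approximation \cite{beb00} and the high-accuracy Nystr\"om (HAN) schemes of Xia \cite{xia}. The latter alternate row and column pivoting to enlarge the volume, and they sample the Schur complement to advance the rank and estimate the error. Their cost is as low as $O(k^{2}(m+n))$, and their observed errors are sometimes close to those of the SVD. The singular value analysis in \cite{xia} takes the strong rank-revealing property as a hypothesis, and an analysis of the error decay is left open. Guarantees for related sampling schemes require incoherent factors, possibly paired with sparse ones \cite{chi13,cor24}. Convergence rates are known for complete pivoting \cite{gil26}, but its pivot search costs $O(mn)$ per step. Random pivoting can be accelerated for Cauchy-like matrices with known generators \cite{gw26}, and relative-error approximation in sublinear time is possible for semidefinite matrices \cite{mus17}.

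Our aim is to remove both obstacles for a classical family of dense, nonsymmetric, rectangular matrices. A matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative and \emph{totally positive} (TP) if they are all positive \cite{kar68}. The family contains Gaussian, exponential, and separated Cauchy kernel matrices on arbitrary ordered real points. It is closed under products and under positive row and column scalings, so the coherence can be arbitrarily bad. We prove the following.

\begin{enumerate}
\item \emph{Exact maximum volume.} For TN matrices, the maximum-volume problem is solvable in polynomial time. So are its versions for principal submatrices and for column subsets (Theorem \ref{thm:exact}).

\item \emph{Rank revealing in linear time.} For TP matrices, alternating direction pivoting with a deterministic search of the Schur complement gives a strong rank-revealing factorization. Its cost exceeds that of the fastest HAN schemes only by a factor $\log(2k)$ (Theorem \ref{thm:srr}).

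\item \emph{Nearly maximum volume in linear time.} For TP matrices of small numerical rank, a linear-time reduction leaves a small matrix that retains a $1-\varepsilon$ fraction of the maximum volume (Theorem \ref{thm:core}).

\item \emph{Relative accuracy.} A random scaling makes the error of (\ref{eq:cross}) optimal in any chosen entrywise $\ell_p$ norm, up to a polynomial in $k$ and $\log(mn)$. Further sampling gives the factor $1+\varepsilon$ in the Frobenius norm (Theorem \ref{thm:lp} and Corollary \ref{cor:svd}). Neither cost depends on the singular values.
\end{enumerate}

All four results come from one property: the logarithm of the volume is \emph{supermodular in the positions} of the selected rows and columns. This differs from the familiar submodularity of $\log\det$ as a function of the selected set, which does not make maximization tractable. The underlying inequalities between minors are not new. They belong to the families characterized by Fallat, Gekhtman, and Johnson \cite{fgj03} and by Skandera \cite{ska04}, and Farber and Postnikov \cite{fp16} use such inequalities to describe which minors can be largest simultaneously. The relation between TP and Monge matrices is studied in \cite{gn18}, and monotonicity arguments of a similar kind are used to find extremal polygons \cite{smawk,boy85}. We also use matrix searching \cite{smawk}, submodular minimization \cite{gls81,sch00}, and volume-increasing exchanges \cite{dam24,srrqr,mir03,sg20}. To our knowledge, the four algorithmic conclusions are new.

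The scope should be made clear. The rows and columns must be given in their totally positive order, and the operation counts of the fast schemes refer to exact arithmetic. Total positivity is essentially a one-dimensional property, so we do not settle the question in \cite{xia} for kernels on general point sets in two or three dimensions.

Section \ref{sec:piv} develops the two basic tools. Section \ref{sec:sch} gives the schemes and their analysis. Section \ref{sec:ex} contains examples and shows that the positivity assumption cannot be weakened much. Section \ref{sec:con} concludes.

\section{Pivoting based on total positivity and a volume study\label{sec:piv}}

Index sets are always listed in increasing order. We write $\I+i$ and $\I-a$ for insertion and deletion, and set
\[
\Delta(\I,\J)=\det A_{\I,\J},\qquad \nu_k=\max_{|\I|=|\J|=k}|\Delta(\I,\J)|,\qquad\Delta(\varnothing,\varnothing)=\nu_0=1.
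\]
We call $A$ TP$_s$ if all its minors of order at most $s$ are positive. For a nonsingular pivot block, let
\begin{equation}
W=A_{\I,\J}^{-1},\qquad U=A_{:,\J}W,\qquad V^{T}=WA_{\I,:},\qquad S=A-\tilde A. \label{eq:uvw}
\end{equation}
The columns of $U$ and $W$ are labeled by $\I$. The columns of $V$ and the rows of $W$ are labeled by $\J$. The matrix $S$ is the Schur complement, padded with zeros in the pivot rows and columns. By Cramer's rule, replacing $a\in\I$ by $i$ multiplies the volume by $|U_{ia}|$, and replacing $b\in\J$ by $j$ multiplies it by $|V_{jb}|$. In operation counts, an entry of $A$, an arithmetic operation, a comparison, a rounding, or a random number has unit cost.

We need two classical identities. For $i\notin\I$ and $j\notin\J$, let $s_i=(-1)^{|\{a\in\I:a>i\}|}$ and $t_j=(-1)^{|\{b\in\J:b>j\}|}$. Moving the new rows and columns to the end and taking the Schur complement gives, for $i<i'$ outside $\I$ and $j<j'$ outside $\J$,
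\begin{align}
\Delta(\I+i,\J+j)&=s_it_j\,\Delta(\I,\J)\,S_{ij},\label{eq:one}\\
\Delta(\I+i+i',\J+j+j')&=s_is_{i'}t_jt_{j'}\,\Delta(\I,\J)\,(S_{ij}S_{i'j'}-S_{ij'}S_{i'j}).\nonumber
\end{align}
With $D_{ij}=\Delta(\I+i,\J+j)$, this is Sylvester's identity
\begin{equation}
D_{ij}D_{i'j'}-D_{ij'}D_{i'j}=\Delta(\I,\J)\,\Delta(\I+i+i',\J+j+j'). \label{eq:syl}
\end{equation}
By continuity it also holds when $\Delta(\I,\J)=0$. Next, let $|\mathcal H|=k-2$ and $|\J|=k$, and write $[a,b]=\Delta(\mathcal H+a+b,\J)$. For $a<b<c<d$ outside $\mathcal H$, the three-term Pl\"ucker relation is
\begin{equation}
[a,c][b,d]-[a,d][b,c]=[a,b][c,d]. \label{eq:plu}
\end{equation}

Our first tool replaces the random sampling of the Schur complement by an exact search.

\begin{lemma}\label{lem:search}
Let $|\I|=|\J|=\ell<\min\{m,n\}$, let $A$ be TP$_{\ell+2}$, and suppose $U$ and $A_{\I,:}$ are available. Then an entry of largest magnitude in every row of $S$ can be found with $O(m+n)$ entries of $A$ and $O((\ell+1)(m+n))$ operations in total. The same holds after any positive scaling of the columns of $S$.
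\end{lemma}

\begin{proof}
Let $X_{ij}=|S_{ij}|$ for $i\notin\I$, $j\notin\J$. By (\ref{eq:one}), $X_{ij}=D_{ij}/\Delta(\I,\J)>0$. By (\ref{eq:syl}), $X_{ij}X_{i'j'}\ge X_{ij'}X_{i'j}$ for $i<i'$, $j<j'$, and column scaling preserves this inequality. Hence $X_{ij}<X_{ij'}$ implies $X_{i'j}<X_{i'j'}$. For any array with this property, the algorithm in \cite{smawk} finds all row maxima with $O(m+n)$ evaluations and comparisons. One evaluation of $S_{ij}=A_{ij}-U_{i,:}A_{\I,j}$ takes one entry and $O(\ell+1)$ operations.
\end{proof}

We write $(i,j)\leftarrow\mathsf{Search}(\I,\J)$ for the resulting position of a largest entry of $|S|$.

The second tool concerns all $2k$ pivot indices at once. Identify $(\I,\J)$ with the vector $z=(i_1,\ldots,i_k,j_1,\ldots,j_k)$, and let $\LL\subset\mathbb Z^{2k}$ be the set of these vectors. It is closed under the componentwise minimum $\wedge$ and maximum $\vee$. A function $g$ on $\LL$ is \emph{supermodular} if
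\begin{equation}
g(z\wedge z')+g(z\vee z')\ge g(z)+g(z'),\qquad z,z'\in\LL. \label{eq:super}
\end{equation}
A \emph{square} consists of four points $z$, $z+e_a$, $z+e_b$, $z+e_a+e_b$ of $\LL$, where $e_a\ne e_b$ are coordinate vectors. The \emph{difference} of $g$ on the square is $g(z)+g(z+e_a+e_b)-g(z+e_a)-g(z+e_b)$. The following facts are known, and we include the short proof.

\begin{lemma}\label{lem:super}
A function with nonnegative differences on all squares is supermodular. The function $\log\Delta$ has nonnegative differences if the minors of $A$ of order $k$ are positive and, in case $k<\min\{m,n\}$, those of orders $k-1$ and $k+1$ are nonnegative.
\end{lemma}

\begin{proof}
Suppose $w\le z$ are distinct points of $\LL$, and let $a$ be the last coordinate in which they differ. Then $w+e_a\in\LL$ and $w+e_a\le z$. Thus $w=z\wedge z'$ is joined to $z$ and to $z'$ by increasing paths $(x^{p})$ and $(y^{q})$ of unit steps in $\LL$. The two paths change disjoint sets of coordinates. So the points $x^{p}\vee y^{q}=x^{p}+y^{q}-w$ form a grid of squares, and adding the differences over this grid gives (\ref{eq:super}).

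For the second claim, suppose a square raises two row indices $i<i'$. Then $i<i+1<i'<i'+1$, and none of these is among the other $k-2$ rows. Relation (\ref{eq:plu}) for these four indices shows that the difference is positive. Two column indices are treated by transposition. Finally, suppose the square raises a row index $i$ and a column index $j$, which requires $k<\min\{m,n\}$. Apply (\ref{eq:syl}) to $(\I-i,\J-j)$ with $i'=i+1$ and $j'=j+1$. The right-hand side is a product of minors of orders $k-1$ and $k+1$, so the difference is nonnegative.
\end{proof}

\section{Maximum-volume Nystr\"om schemes\label{sec:sch}}

We first solve the maximum-volume problem exactly. We then give the linear-time pivoting scheme, combine the two, and finally turn to accuracy control.

\subsection{Exact maximization of the volume}

We use the following result \cite{gls81,sch00}. Let $\mathcal R$ be a family of subsets of a finite ground set that is closed under unions and intersections. Suppose we know its smallest and largest members and, for each element of the largest member, the smallest member containing that element. Then a rational submodular function on $\mathcal R$, given by a value oracle, can be minimized in time polynomial in the size of the ground set and the bit length of the values.

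\begin{theorem}\label{thm:exact}
Given a rational TN matrix $A$ and an integer $k\le\min\{m,n\}$, each of the following can be found deterministically in time polynomial in the bit size of $A$:
\begin{enumerate}
\item[(a)] a $k\times k$ submatrix of maximum volume;
\item[(b)] if $m=n$, a $k\times k$ principal submatrix of maximum determinant;
\item[(c)] a set $\J$ of $k$ columns that maximizes $\det(A_{:,\J}^{T}A_{:,\J})$.
\end{enumerate}
For \textup{(a)}, it suffices that the minors of orders $k-1$, $k$, and $k+1$ are nonnegative. If $k=\min\{m,n\}$, order $k$ alone suffices.
\end{theorem}

\begin{proof}
Clear denominators, so that $A$ is an integer matrix. Let $M=\Vert A\Vert_{\max}$, $N=\max\{m,n\}$, and $\bar\nu=k!M^{k}\ge\nu_k$. If $\operatorname{rank}A<k$, every choice is optimal, so suppose $\operatorname{rank}A\ge k$.

We first remove the zero minors of order $k$. For $0<q<1$, the $m\times m$ matrix $G_m=(q^{(i-j)^{2}})$ is TP \cite{kar68}. Let $\hat A=G_mAG_n$, with minors $\hat\Delta$. By the Cauchy--Binet formula, all minors of $\hat A$ of order $k$ are positive, and nonnegativity at any other order is inherited from $A$. Thus Lemma \ref{lem:super} applies to $\hat A$. Also $\Vert\hat A-A\Vert_{\max}\le mnqM$. Take for $q$ the largest power of $1/2$ with $k\,k!\,(2M)^{k}mnq\le1/4$. Then $\hat A$ has polynomial bit size, and expanding the determinants gives $|\hat\Delta(z)-\Delta(z)|\le1/4$ on $\LL$. Since the values $\Delta(z)$ are integers, any optimal $z^{*}$ and nonoptimal $z$ satisfy
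\begin{equation}
\log\hat\Delta(z^{*})-\log\hat\Delta(z)\ge\log\frac{\nu_k-1/4}{\nu_k-3/4}\ge\frac1{2\bar\nu}. \label{eq:gap}
\end{equation}

Next we replace the logarithms by rational numbers without losing supermodularity. Let $\gamma=1/(5\bar\nu(1+8k^{2}N^{2}))$. A fixed deterministic procedure computes, in polynomial time, a rational $g_0(z)$ within $\gamma$ of $\log\hat\Delta(z)$. The differences of $g_0$ on squares are at least $-4\gamma$. The function $h(z)=\sum_{a<b}z_az_b$ has difference $1$ on every square, and $0\le h\le2k^{2}N^{2}$. By Lemma \ref{lem:super},
\[
g=g_0+4\gamma h
\]
is supermodular. Moreover $|g-\log\hat\Delta|\le1/(5\bar\nu)$. By (\ref{eq:gap}), every maximizer of $g$ has maximum volume in $A$.

Finally, encode $z$ by the set $\{(a,t):1\le a\le2k,\ 1\le t\le z_a\}$. This turns $\wedge$ and $\vee$ into intersection and union on a ground set of at most $2kN$ elements. The smallest and largest members correspond to the first and the last $k$ rows and columns. For the smallest member containing $(a,t)$, start from the first $k$ rows and columns, raise $z_a$ to $t$ if it is smaller, and raise the later indices of the same list just enough to keep the list increasing. Hence $-g$ can be minimized in polynomial time. This proves (a) under the stated weaker assumptions.

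For (b), the points with $\I=\J$ are closed under $\wedge$ and $\vee$. So $g$ is supermodular on them, and we encode $\I$ alone. Inequality (\ref{eq:gap}) holds with $\nu_k$ replaced by the largest principal minor, unless that minor is zero, in which case every choice is optimal. For (c), apply (b) to $A^{T}A$, which is TN.
\end{proof}

\begin{remark}\label{rem:real}
Suppose the entries are real, bounded by $M\ge1$, and can be evaluated to any precision. Then the same proof gives a volume of at least $\nu_k-\varepsilon$, with time and precision polynomial in $m$, $n$, and $\log(M/\varepsilon)$. One multiplies the bounds on $q$ and $\gamma$ by $\varepsilon$. Only the case $\nu_k\ge\varepsilon$ matters. In that case the Cauchy--Binet formula gives $\hat\Delta\ge\varepsilon q^{2kN^{2}}$ on $\LL$, so polynomially many bits of the entries determine $g_0$.
\end{remark}

\subsection{Alternating direction pivoting with Schur complement search}

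The exact method reads all of $A$. For rank revealing, much less is needed. Algorithm \ref{alg:piv} advances the rank progressively and alternates row and column pivoting, as the schemes in \cite{xia} do. Where those schemes sample the Schur complement, it calls \textsf{Search}.

\begin{algorithm}[!h]
\caption{Alternating direction pivoting for a TP matrix}\label{alg:piv}
\begin{algorithmic}[1]
\Procedure{\sf TP-Pivot}{$A$, $k$}
\State $\I\leftarrow\varnothing$,\quad $\J\leftarrow\varnothing$
\For{$\ell=1,\ldots,k$}\Comment{Progressive rank increase}
\State $(i,j)\leftarrow\mathsf{Search}(\I,\J)$,\quad $\I\leftarrow\I+i$,\quad $\J\leftarrow\J+j$
\EndFor
\Loop\Comment{$U,V,W$ in (\ref{eq:uvw}) are kept up to date}
\If{some $|U_{ia}|>2$} $\I\leftarrow\I-a+i$\Comment{Row pivoting}
\ElsIf{some $|V_{jb}|>2$} $\J\leftarrow\J-b+j$\Comment{Column pivoting}
\Else
\State Choose $a\in\I$, $b\in\J$ with $|W_{ba}|=\Vert W\Vert_{\max}$
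\State $(i,j)\leftarrow\mathsf{Search}(\I-a,\J-b)$
\If{$\Delta(\I-a+i,\J-b+j)\le2\Delta(\I,\J)$} \Return $\I,\J,U,V,W$
\EndIf
\State $\I\leftarrow\I-a+i$,\quad $\J\leftarrow\J-b+j$\Comment{Joint exchange}
\EndIf
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:srr}
Let $A$ be TP$_{k+1}$ with $k\le\min\{m,n\}$. Algorithm \ref{alg:piv} uses $O(k\log(2k)(m+n))$ entries and $O(k^{2}\log(2k)(m+n))$ operations. Its output satisfies $\Vert U\Vert_{\max},\Vert V\Vert_{\max}\le2$ and, with $f=11k\sqrt{mn}$,
\begin{equation}
\sigma_i(A_{\I,\J})\ge\frac{\sigma_i(A)}{f}\quad(1\le i\le k),\qquad\sigma_j(S)\le f\,\sigma_{k+j}(A)\quad(j\ge1). \label{eq:srr}
\end{equation}
Moreover,
\begin{equation}
\Vert S\Vert_{\max}\le11k\,\sigma_{k+1}(A),\qquad\Vert S\Vert_{\max}\le11k(k+1)\min_{\operatorname{rank}Z\le k}\Vert A-Z\Vert_{\max}. \label{eq:max}
\end{equation}
\end{theorem}

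\begin{proof}
Let $p_\ell$ be the magnitude of the $\ell$th pivot in the first phase. By (\ref{eq:one}), that phase ends with volume $p_1\cdots p_k$. Any $k\times k$ submatrix $B$ of $A$ differs from a matrix of rank less than $\ell$ by at most $p_\ell$ in each entry. So $\sigma_\ell(B)\le kp_\ell$ and $\nu_k\le k^{k}p_1\cdots p_k$. Every exchange more than doubles the volume, so there are at most $k\log_2k$ exchanges. All square blocks of order at most $k$ are nonsingular. Thus bordering the pivot block, deleting a row and a column, or replacing a row or a column changes $U,V,W$ by updates of bounded rank, at cost $O(k(m+n))$. Lemma \ref{lem:search} now gives the stated counts.

At termination, let $S'$ be the Schur complement for $(\I-a,\J-b)$. Then $S'_{ab}=1/W_{ba}$, and the last test says that $\Vert S'\Vert_{\max}\le2|S'_{ab}|$. Eliminating the pivot $(a,b)$ gives $S=S'-S'_{ab}U_{:,a}V_{:,b}^{T}$. Since $\Vert W\Vert_2\le k\Vert W\Vert_{\max}$,
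\begin{equation}
\Vert S\Vert_{\max}\le\frac{6}{\Vert W\Vert_{\max}}\le6k\,\sigma_k(A_{\I,\J}). \label{eq:term}
\end{equation}
The rest follows the scaling argument in \cite{srrqr,mir03}. We have $A=UA_{\I,\J}V^{T}+S$ and $\Vert U\Vert_2\Vert V\Vert_2\le4k\sqrt{mn}$. With (\ref{eq:term}), this gives $\sigma_i(A)\le10k\sqrt{mn}\,\sigma_i(A_{\I,\J})$ for $i\le k$.

If $k=\min\{m,n\}$, then $S=0$ and we are done. Otherwise let $m'=m-k$ and $n'=n-k$, and permute the pivot block to the leading position. Let $E$, $F$, and $S_0$ be the nonpivot parts of $U$, $V^{T}$, and $S$. With $\alpha=(6km')^{-1/2}$ and $\beta=(6kn')^{-1/2}$,
\[
\begin{pmatrix}I&0\\-\alpha E&\alpha I\end{pmatrix}A\begin{pmatrix}I&-\beta F\\0&\beta I\end{pmatrix}=\begin{pmatrix}A_{\I,\J}&0\\0&\alpha\beta S_0\end{pmatrix}.
\]
The left factor has squared norm at most $1+\alpha^{2}(1+4km')\le11/6$, and the same bound holds for the right factor. By (\ref{eq:term}), $\alpha\beta\Vert S_0\Vert_2\le\sigma_k(A_{\I,\J})$. So the $(k+j)$th singular value of the right-hand side is $\alpha\beta\sigma_j(S_0)$, and
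\begin{equation}
\sigma_j(S)\le11k\sqrt{m'n'}\,\sigma_{k+j}(A). \label{eq:sj}
\end{equation}
This proves (\ref{eq:srr}).

The derivation of (\ref{eq:sj}) applies equally to each bordered block $B=A_{\I+i,\J+j}$, where $m'=n'=1$. It gives $|S_{ij}|\le11k\,\sigma_{k+1}(B)$. Now (\ref{eq:max}) follows from $\sigma_{k+1}(B)\le\sigma_{k+1}(A)$ and $\sigma_{k+1}(B)\le(k+1)\Vert A-Z\Vert_{\max}$.
\end{proof}

The bounds on $U$ and $V$ together with (\ref{eq:srr}) are the strong rank-revealing conditions assumed in the analysis in \cite{xia}. Here they hold for the whole matrix, although most entries are never read.

\subsection{Fast subset reduction}

Small exchange ratios do not make the volume nearly maximal (see Example \ref{ex:local}). However, the rows of $U$ and $V$ change direction only a limited number of times, and this lets us discard almost all candidates.

\begin{theorem}\label{thm:core}
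Let $A$ be TP, $k\le\min\{m,n\}$, and $0<\varepsilon<1$. Let $r$ be the number of singular values of $A$ larger than $\varepsilon\sigma_k(A)/(1000m^{4}n^{4})$. Without knowledge of $r$, one can deterministically select $O(kr^{4}/\varepsilon)$ rows and columns whose intersection contains a $k\times k$ submatrix of volume at least $(1-\varepsilon)\nu_k$. This takes $O(r^{2}\log(2r)(m+n))$ operations.
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg:piv} with size $k$. Call its pivot block $B$, and let $\rho=1/(k^{2}\Vert B^{-1}\Vert_{\max})$. By (\ref{eq:one}), a maximum-volume block of order $k-1$ gives an approximation of rank $k-1$ with entrywise error at most $\nu_k/\nu_{k-1}$. Hence $k\rho\le\sigma_k(B)\le k\nu_k/\nu_{k-1}$. Also $\rho\ge\sigma_k(B)/k^{2}$, so (\ref{eq:srr}) gives
\begin{equation}
\frac{\sigma_k(A)}{11k^{3}\sqrt{mn}}\le\rho\le\frac{\nu_k}{\nu_{k-1}}. \label{eq:rho}
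\end{equation}
Now run the algorithm with sizes $K=k,2k,4k,\ldots$, capped at $\min\{m,n\}$, until
\begin{equation}
\Vert S\Vert_{\max}\le\frac{\varepsilon\rho}{8k^{2}}. \label{eq:stop}
\end{equation}
This test is evaluated exactly by Lemma \ref{lem:search}. Since $k,K\le\sqrt{mn}$, (\ref{eq:max}) and (\ref{eq:rho}) show that it is passed once $K\ge r$. As $r\ge k$, the final size satisfies $K<2r$, and the cost is as claimed. From now on, $\I,\J,U,V,S$ refer to the final run.

Let $u_i=U_{i,:}$, which is nonzero, and let $T=\lceil8kK/\varepsilon\rceil$. Give row $i$ the label $\lfloor Tu_i/\Vert u_i\Vert_\infty\rfloor\in\mathbb Z^{K}$, with the floor taken entrywise. Split the rows into maximal runs of consecutive rows with equal labels. From each run, keep one row with the largest $\Vert u_i\Vert_\infty$. Select columns in the same way using $V$. This costs $O(K(m+n))$ operations.

We first count the runs. For $c\ne0$, the vector $y=Uc$ equals $A_{:,\J}c'$ with $c'\ne0$. On any rows $i_0<\cdots<i_K$, the matrix $(y\;\;A_{:,\J})$ is singular. Expansion along $y$ gives $\sum_t(-1)^{t}y_{i_t}d_t=0$, where the $d_t$ are positive minors. So $y$ changes sign at most $K-1$ times after its zeros are deleted. It has at most $K-1$ zeros, since any $K$ rows of $A_{:,\J}$ are independent. Thus $\operatorname{sign}y_i\in\{-1,0,1\}$ changes its value at most $3K$ times as $i$ increases.

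The label of a row $u$ is determined by the signs of the linear forms
\[
u(a)-\frac tT\,u(b),\qquad a,b\in\I,\quad t=-T,\ldots,T.
\]
Indeed, $t=0,\pm T$ identify an entry of largest magnitude and its sign, and the remaining forms locate the ratios to that entry. There are at most $3K^{2}T$ forms, so there are at most $1+9K^{3}T=O(kr^{4}/\varepsilon)$ runs.

Next we bound the loss of volume. If $i'$ is the kept row in the run of $i$, then $u_i=\lambda u_{i'}+e$ with $0<\lambda\le1$ and $\Vert e\Vert_\infty\le\Vert u_i\Vert_\infty/T\le2/T$. Therefore
\[
A_{i,:}=\lambda A_{i',:}+eA_{\I,:}+(S_{i,:}-\lambda S_{i',:}).
\]
Substitute this into any $k\times k$ determinant of $A$ that uses row $i$. The second term contributes $K$ determinants of $A$ with coefficients at most $2/T$ in magnitude. By cofactor expansion, the third contributes at most $2k\Vert S\Vert_{\max}\nu_{k-1}$. By (\ref{eq:rho}) and (\ref{eq:stop}), replacing $i$ by $i'$ lowers the absolute value of the determinant by at most
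\[
\frac{2K}{T}\nu_k+2k\Vert S\Vert_{\max}\nu_{k-1}\le\frac{\varepsilon}{2k}\nu_k.
\]
The same holds for columns. Start from a maximum-volume block and replace its $2k$ indices one at a time. The final determinant has magnitude at least $(1-\varepsilon)\nu_k>0$. In particular, it has no repeated rows or columns.
\end{proof}

Theorem \ref{thm:exact} (or Remark \ref{rem:real}) is then applied to the reduced matrix, whose dimensions depend only on $r$ and $\varepsilon$. If $\sigma_{k+j}(A)/\sigma_k(A)$ decays geometrically in $j$, then $r=k+O(\log(mn/\varepsilon))$. For a skinny matrix with $n=k$, we always have $r=k$.

\subsection{Accuracy control and randomized scaling}

For TP$_{k+2}$ matrices, no statistical error estimator is needed. One more call to \textsf{Search} returns $\Vert A-\tilde A\Vert_{\max}$ exactly, in $O(k(m+n))$ operations.

Converting (\ref{eq:max}) directly to the Frobenius norm would lose a factor $\sqrt{mn}$. We avoid this by using the invariance of total positivity under scaling. Scaling by exponential random variables turns sums into maxima, a device from streaming algorithms and subspace embeddings \cite{and17,wz13}. Write $|X|_p=(\sum_{i,j}|X_{ij}|^{p})^{1/p}$.

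\begin{theorem}\label{thm:lp}
Let $A$ be TP$_{k+1}$ with $k<\min\{m,n\}$. Let $1\le p<\infty$, $0<\delta<1$, and $L=\log(8mn/\delta)$. Draw independent exponential variables $\alpha_i,\beta_j$ of mean $1$, and let $\I,\J$ be the output of Algorithm \ref{alg:piv} for the matrix with entries $A_{ij}(\alpha_i\beta_j)^{-1/p}$. Then with probability at least $1-\delta$, the approximation (\ref{eq:cross}) to the unscaled matrix satisfies
\[
|A-\tilde A|_p\le11k(k+1)\left(\frac{16k^{2}L^{3}}{\delta}\right)^{1/p}\min_{\operatorname{rank}Z\le k}|A-Z|_p.
\]
\end{theorem}

\begin{proof}
For a fixed $X\ne0$, let $\mu(X)=\max_{i,j}|X_{ij}|^{p}/(\alpha_i\beta_j)$. We claim that, for $t>0$ and $T\ge1$,
\begin{equation}
\Pr\left(\mu(X)<\frac{|X|_p^{p}}{2t^{2}}\right)\le3e^{-t},\qquad\Pr\left(\mu(X)>T|X|_p^{p}\right)\le\frac{2+\log(mnT)}{T}. \label{eq:tails}
\end{equation}

Let $r_i=\sum_j|X_{ij}|^{p}$ and $y_i=\max_j|X_{ij}|^{p}/\beta_j$, ignoring zero rows. A minimum of independent exponential variables is exponential with the sum of the rates. So $y_i=r_i/\xi_i$, where each $\xi_i$ is exponential of mean $1$. The $\xi_i$ may be dependent. By Markov's inequality, the rows with $\xi_i>t$ carry more than half of $\sum_ir_i$ with probability at most $2e^{-t}$. Otherwise $\sum_iy_i\ge|X|_p^{p}/(2t)$. Given the $\beta_j$, we likewise have $\mu(X)=\sum_iy_i/\xi$ with $\xi$ exponential of mean $1$. This proves the first bound.

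For $0<x\le1$,
\[
\Pr(\alpha_i\beta_j<x)\le\operatorname{E}\min\{1,x/\beta_j\}\le x\,(2+\log(1/x)).
\]
Sum this over the values $x=|X_{ij}|^{p}/(T|X|_p^{p})$, whose total is $1/T$. Concavity of the right-hand side gives the second bound.

Apply the first bound with $t=kL$ to each of the at most $(mn)^{k}$ Schur complements of $A$ with $k$ pivots. The total failure probability is at most $3(\delta/8)^{k}<\delta/2$. Apply the second with $T=8L/\delta$ to $A-Z$, where $Z$ is optimal. Since $L>2$ and $\log(mnT)=L+\log L$, it fails with probability at most $3\delta/8$.

Scaling $A$ scales its Schur complements in the same way and preserves the rank of $Z$. Thus (\ref{eq:max}) for the scaled matrix gives $\mu(S)\le(11k(k+1))^{p}\mu(A-Z)$. Outside the failure events,
\[
|S|_p^{p}\le2k^{2}L^{2}\mu(S)\le2k^{2}L^{2}\,(11k(k+1))^{p}\,\frac{8L}{\delta}\,|A-Z|_p^{p}.
\]
\end{proof}

For $p=2$, the remaining factor can be removed by the residual sampling method of \cite{des06,fkv04}. That method needs the row norms of $S$, which ordinarily cost $O(mn)$ operations. Here they can be estimated by searches.

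\begin{corollary}\label{cor:svd}
Let $A$ be TP$_{k+2}$ with $k<\min\{m,n\}$, let $A_k$ be its truncated SVD of rank $k$, and let $0<\varepsilon<1$. In $(m+n)\operatorname{poly}(k,1/\varepsilon,\log(mn))$ operations, one can compute the factors of a matrix $Z$ of rank at most $k$ such that, with probability at least $9/10$,
\[
\Vert A-Z\Vert_F\le(1+\varepsilon)\Vert A-A_k\Vert_F.
\]
\end{corollary}

\begin{proof}
Each of the four random steps below is set to fail with probability at most $1/40$. Let $\omega=\Vert A-A_k\Vert_F$. First, Theorem \ref{thm:lp} gives $A=\tilde A+S$ with $\Vert S\Vert_F^{2}\le\Lambda\omega^{2}$, where $\Lambda=O(k^{6}\log^{3}(mn))$ is explicit.

Second, for fresh exponential variables $\beta_j$, Lemma \ref{lem:search} gives $\max_jS_{ij}^{2}/\beta_j=\Vert S_{i,:}\Vert_2^{2}/\xi_i$ for all rows at once. Each $\xi_i$ lies in $[1/8,2]$ with probability more than $0.7$. Take medians over $O(\log m)$ repetitions and normalize. This gives probabilities $q_i\ge\Vert S_{i,:}\Vert_2^{2}/(16\Vert S\Vert_F^{2})$ for all $i$.

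Third, draw $s$ rows independently with these probabilities. Let the columns of $Q\in\mathbb R^{n\times d}$, $d\le k+s$, be an orthonormal basis for the span of these rows of $A$ and the pivot rows. For each of the $k$ leading left singular vectors $w$ of $A$, estimate $w^{T}A$ by $w^{T}\tilde A$ plus the sample average of $w_iS_{i,:}/q_i$. The estimate lies in this span and is unbiased, with mean square error at most $16\Vert S\Vert_F^{2}/s$. Substituting the estimates into $A_k=\sum_www^{T}A$ gives a matrix $Z_0=Z_0QQ^{T}$ of rank at most $k$, which is used only in the analysis. For a suitable $s=O(k\Lambda/\varepsilon^{2})$, Markov's inequality gives $\Vert A-Z_0\Vert_F\le(1+\varepsilon/3)\omega$.

Fourth, estimate $SQ=\sum_jS_{:,j}Q_{j,:}$ without bias from $s'$ columns drawn with probabilities $\Vert Q_{j,:}\Vert_2^{2}/d$. The mean square error is at most $d\Vert S\Vert_F^{2}/s'$. Take a suitable $s'=O(d\Lambda/\varepsilon^{2})$ and add $\tilde AQ$, to obtain $Y$ with $\Vert Y-AQ\Vert_F\le\varepsilon\omega/3$.

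Return $Z=Y_kQ^{T}$, where $Y_k$ is the truncated SVD of $Y$. Its optimality gives
\[
\Vert AQ-Y_k\Vert_F\le\Vert AQ-Z_0Q\Vert_F+2\varepsilon\omega/3.
\]
The matrices $A-Z$ and $A-Z_0$ have the same component $A(I-QQ^{T})$ orthogonal to the span. Hence $\Vert A-Z\Vert_F\le\Vert A-Z_0\Vert_F+2\varepsilon\omega/3\le(1+\varepsilon)\omega$. All the work is on matrices with at most $O(k+s+s')$ rows or columns, apart from the searches, which gives the cost.
\end{proof}

\section{Examples\label{sec:ex}}

We now indicate what the theorems cover and where they stop. The total positivity statements for the kernels can be found in \cite{kar68}.

\begin{example}
On increasing real points, the kernels $e^{xy}$ and $e^{-\alpha(x-y)^{2}}$, $\alpha>0$, give TP matrices. So does $|x-y|^{-\alpha}$ when the two point sets lie on opposite sides of a point and are each numbered away from it. Arbitrary positive weights may be attached to the points. All the fast schemes apply, however clustered the points are, and they use neither the points nor the kernel formula.
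\end{example}

\begin{example}
Problem (b) of Theorem \ref{thm:exact} is maximum-entropy sampling \cite{ko95}. It is also the problem of finding the most likely $k$-subset of a determinantal point process. The theorem, with Remark \ref{rem:real} for irrational entries, solves it for Gaussian and exponential covariances at arbitrary sites on a line. A positive definite tridiagonal matrix and its inverse each become TN after a diagonal change of signs, so these two cases from \cite{alt23} are included.
\end{example}

\begin{example}
A Vandermonde matrix with $k$ columns, increasing rational nodes, and positive row weights has positive minors of order $k$. Thus weighted Fekete points of any finite set of rationals can be found exactly in polynomial time.

This also covers Cauchy matrices $C=(1/(x_i-y_j))$ whose distinct rational nodes are interleaved arbitrarily, with a tolerance $\tau>0$ in place of a rank. Let $\pi(x)=\prod_j(x-y_j)$, and form the Vandermonde matrix with $n$ columns on all $m+n$ nodes. Give $x_i$ the weight $1/(\tau|\pi(x_i)|)$ and $y_j$ the weight $1/|\pi'(y_j)|$. By the Lagrange interpolation formula, exchanging the nodes $y_j$, $j\in\J$, for $x_i$, $i\in\I$, multiplies the volume of the set of all $y_j$ by $|\det C_{\I,\J}|/\tau^{|\I|}$. So this quantity can be maximized over all square blocks in polynomial time.
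\end{example}

\begin{example}\label{ex:local}
Single exchanges do not solve the problem, even for TN matrices. For $1/\sqrt2<t<1$, consider the TP matrix with rows
\[
(1,1),\qquad(3t,4t),\qquad(2,3),\qquad(t,2t).
\]
Rows $\{1,3\}$ have volume $1$, rows $\{2,4\}$ have volume $2t^{2}$, and the other four pairs have volume $t$. In the direct sum of $k/2$ copies, the choice of $\{1,3\}$ in every copy cannot be improved by any single exchange. It misses the maximum by the factor $(2t^{2})^{k/2}$.
\end{example}

Theorems \ref{thm:exact}(a) and \ref{thm:srr} use signs of minors up to order $k+1$. The last result shows that this order is close to necessary.

\begin{proposition}
For every fixed integer $c\ge2$, finding a maximum-volume $k\times k$ submatrix is NP-hard for matrices whose minors of order at most $k-k^{1/c}$ are all positive. For TP$_{k-1}$ matrices of rank $k\le\min\{m,n\}/4$, finding even a nonsingular $k\times k$ block with probability $1/2$ requires $\Omega(mn)$ entries.
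\end{proposition}

\begin{proof}
Let $M$ be an integer matrix of rank at least $\ell$, and let $s\ge1$. Let $Z=XY^{T}$, where $X$ and $Y$ are Vandermonde matrices with $s$ columns at the nodes $1,2,\ldots$, sized so that $Z$ has $s$ more rows and columns than $M$. Then $Z$ has rank $s$, and its minors of order at most $s$ are positive integers. For a small $\eta>0$ of polynomial bit size,
\[
A_0=Z+\begin{pmatrix}0_{s\times s}&0\\0&\eta M\end{pmatrix}
\]
is TP$_s$. The Schur complement of its leading $s\times s$ block $Z_{11}$ is $\eta M$.

Multiply the first $s$ rows and the first $s$ columns by $t\ge1$. A block of order $k=s+\ell$ containing all of them has volume $t^{2s}\eta^{\ell}\det Z_{11}$ times the volume of the corresponding $\ell\times\ell$ block of $M$. Every other block of order $k$ has volume at most $t^{2s-1}k!\Vert A_0\Vert_{\max}^{k}$. For a large $t$ of polynomial bit size, a maximum-volume block therefore yields one for $M$, which is NP-hard to find \cite{civ09,ckm20}. Taking $s=\ell^{c}$ gives $s\ge k-k^{1/c}$ and proves the first claim.

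For the second, take $s=k-1$ (with $Z=0$ if $k=1$), and let $M$ have a single entry $1$ at a uniformly random position. One $\eta$ works for all positions. A $k\times k$ block of $A_0$ can be nonsingular only if it contains this position, and every other entry equals the corresponding entry of $Z$. An algorithm that reads $q$ entries thus succeeds with probability at most $(q+k^{2})/((m-s)(n-s))$. Since $k^{2}\le mn/16$ and $(m-s)(n-s)\ge9mn/16$, success with probability $1/2$ requires $q\ge7mn/32$.
\end{proof}

\section{Conclusions\label{sec:con}}

For totally nonnegative matrices, the maximum-volume pivot block can be computed exactly in polynomial time. For totally positive matrices, the Schur complement can be searched exactly at the cost of sampling a few of its rows and columns. This turns progressive alternating direction pivoting into a deterministic strong rank-revealing factorization with linear cost in $m+n$ and an exact error check. It also gives nearly maximal volumes for matrices of small numerical rank, and relative-error approximations regardless of the spectrum.

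Some questions remain. The exact method relies on general submodular minimization, and a method tailored to determinants would be more practical. We have not analyzed the search in floating point arithmetic, where small entries of the Schur complement may be dominated by rounding errors. It also remains to identify structures of kernels in two and three dimensions that support comparable guarantees.

\end{document}
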